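# Support Recovery with Arbitrary Convex Penalties in Gaussian Multi-response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Shen (2019) assert an oracle property for a sparse multi-response estimator whose total penalty is convex. We ask how many samples any convex penalty needs to recover the support. The design is standard Gaussian, the noise is Gaussian with positive variance, the number $\varpi$ of responses is fixed, and the penalty does not depend on the data. Let $s$ of the $d$ features be relevant, at random positions, and let $\rho$ be the maximum density of the hypergraph recording which responses use which features. We prove that every convex penalty fails with high probability when $s+\varpi\le n\le(1-\epsilon)2\rho\log(d-s+1)$ and $d-s\to\infty$. Neither separability nor symmetry is assumed. A tuned sparse group Lasso succeeds when $n\ge(1+\epsilon)2\rho\log d$, provided that $\log s=o(\log d)$ and the coefficients are strong and of comparable size. If the responses share one design, we also need $s\to\infty$ and random signs. Finally, we show that the sparsity restriction cannot be dropped.

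## 1. Introduction

Embedding methods for extreme multi-label learning, such as SLEEC (Bhatia et al., 2015), compress each label vector into a few real responses and regress these responses on the features. Liu & Shen (2019) fit this regression with a ridge term and a SCAD (Fan & Li, 2001) or MCP (Zhang, 2010) penalty. Their first theorem states that the fit equals an oracle estimator that knows the true support. It assumes that the ridge term outweighs the concavity of SCAD or MCP, so the total penalty is convex. Any improvement of their result that keeps this convexity is therefore limited by what convex penalties can do.

Sharp sample size thresholds under Gaussian design are known for particular penalties. The Lasso needs $2s\log(d-s)$ samples (Wainwright, 2009). The group Lasso recovers the union of the supports at $2\psi\log(d-s)$ samples, where $\psi$ measures the alignment of the coefficient vectors (Obozinski et al., 2011). Two responses with independent designs, $m$ features each and overlap fraction $\alpha$ have also been studied. For balanced magnitudes, the constant in front of the logarithm is $(4-3\alpha)m$ for the $l_1/l_\infty$ penalty (Negahban & Wainwright, 2011), and Jalali et al. (2013) obtain $(2-\alpha)m$ for their dirty model.

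These results leave open whether another convex penalty does better. The results we know for whole classes of penalties concern prediction or estimation error (Zhang et al., 2017; Bellec, 2018; Celentano & Montanari, 2022; Tan et al., 2026), or noiseless recovery (Traonmilin et al., 2021).

We prove a lower bound for all convex penalties that are fixed before the Gaussian data are drawn. For one response it shows that the Lasso threshold cannot be improved. For any fixed number of responses its constant is a hypergraph density. We then give a penalty that attains this constant for very sparse, strong signals of comparable magnitudes, with many random signs if the design is shared. Penalties that treat the responses separately, including that of Liu & Shen, can need $\varpi$ times as many samples.

§2 fixes the model and §3 defines the penalty. §4 contains the theorems and their proofs. §5 describes how to compute the estimator, §6 gives examples, and §7 concludes.

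## 2. Preliminaries

We observe
$$Z=V^*X+W\in\mathbb R^{\varpi\times n},\tag{1}$$
where $V^*\in\mathbb R^{\varpi\times d}$ and $W$ has i.i.d. $N(0,\sigma^2)$ entries with $\sigma>0$. Row $k$ of $VX$ is $\sum_jV_{kj}x_{kj}^T$, where $x_{kj}\in\mathbb R^n$ is feature $j$ as seen by response $k$. We treat two designs together.

- In the *shared design*, as in Liu & Shen (2019), $x_{kj}=x_j\in\mathbb R^n$ for all $k$.
- In the *separate design*, as in Negahban & Wainwright (2011), $x_j=(x_{1j},\dots,x_{\varpi j})\in\mathbb R^{\varpi n}$.

In both, $x_1,\dots,x_d$ are independent standard Gaussian vectors, independent of $W$. We write $V_j$ for column $j$ of $V$ and $supp(V)$ for its set of nonzero entries. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

Fix $B=[b_1,\dots,b_s]\in\mathbb R^{\varpi\times s}$ with nonzero columns. A *placement* is an injection $\phi:[s]\to[d]$. It defines $V^*$ by $V^*_{\phi(i)}=b_i$, with all other columns zero. Unless stated otherwise, $\phi$ is uniform and independent of $(X,W)$. The *relevant features* are $a_i=x_{\phi(i)}$, and the others are *null features*. Put $a=(a_1,\dots,a_s)$, and let $A_k\in\mathbb R^{n\times s}$ have columns $a_{ki}=x_{k\phi(i)}$.

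Let $J_i=\{k:B_{ki}\ne0\}$ be the set of responses that use $a_i$. The *maximum density* of the support is
$$\rho=\max_{\emptyset\ne T\subseteq[\varpi]}\frac{|\{i:J_i\subseteq T\}|}{|T|}.\tag{2}$$
If $s_{\max}$ is the largest number of features used by one response, then $s/\varpi\le\rho\le s_{\max}$.

A *convex penalty* is a deterministic, proper, lower semicontinuous convex function $\mathscr P:\mathbb R^{\varpi\times d}\to\mathbb R\cup\{+\infty\}$. It may depend on $n,d,\sigma$ and $B$, but not on $\phi$, $X$ or $W$. We study
$$\min_V\ \tfrac12\|Z-VX\|_F^2+\mathscr P(V).\tag{3}$$
Let $\mathcal E$ be the event that some minimizer of Eq.(3) has support exactly $supp(V^*)$.

All minimizers have the same residual $R=Z-VX$, by strict convexity of the squared norm. For a matrix $R$ with rows $r_k^T$, define a linear map on features by $g_R(x_j)=(\langle r_k,x_{kj}\rangle)_{k\le\varpi}$. Let $\Pi_R$ be the orthogonal projection onto $(\ker g_R)^\perp$. A matrix $V$ with residual $R$ minimizes Eq.(3) if and only if
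$$[g_R(x_1),\dots,g_R(x_d)]\in\partial\mathscr P(V).\tag{4}$$
Equivalently, $\mathscr P(V')\ge\mathscr P(V)+\langle R,(V'-V)X\rangle$ for all $V'$.

We use one fact about random matrices (Davidson & Szarek, 2001). The largest singular value of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$. If $p\ge q$, the smallest is below $\sqrt p-\sqrt q-u$ with probability at most $e^{-u^2/2}$.

## 3. The Proposed Estimator

The penalty of Liu & Shen is, up to a factor of two, $\sum_{k,j}\big(\frac\mu2V_{kj}^2+p_\lambda(V_{kj})\big)$. The function $p_\lambda(t)+\frac\zeta2t^2$ is convex and they assume $\mu>\zeta$, so their estimator has the form of Eq.(3). It fits each response separately.

We couple the responses through a sparse group Lasso (Simon et al., 2013) with one weight per response:
$$\min_V\ \frac1{2n}\|Z-VX\|_F^2+\lambda\sum_{j=1}^d\big(\|DV_j\|_2+\eta\|DV_j\|_1\big).\tag{5}$$
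Here $0<\eta\le1$ and $D=\mathrm{diag}(D_1,\dots,D_\varpi)$ with $0<D_k\le1$.

To choose $D$, let $U\in\mathbb R^{\varpi\times s}$ have the unit columns $Db_i/\|Db_i\|_2$. Each relevant feature divides one unit among its responses, and response $k$ receives the *load*
$$\ell_k=\sum_{i=1}^sU_{ki}^2.$$
We choose $D$ so that the largest load is close to $\rho$. Lemma 3 shows that this is possible. The weights depend on the magnitudes of the entries of $B$, but not on their signs or on the placement.

## 4. Main Theory

Our first theorem applies to every convex penalty and to both designs.

**Theorem 1.** *Fix $\varpi$ and $\epsilon\in(0,1)$, and put $N=d-s+1$. There are $C,c>0$, depending only on $\varpi$ and $\epsilon$, with the following property. For every $B$, every $\sigma>0$ and every convex penalty, if*
$$s+\varpi\le n\le(1-\epsilon)\,2\rho\log N,$$
*then $\mathbb P(\mathcal E)\le CN^{-c}$.*

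**Remark.** The bound holds however strong the signal is. It is an average over placements, so it also holds for some fixed placement. It holds for every placement if the penalty is invariant under permutations of the features. By a union bound, a data-driven choice among $N^{o(1)}$ prespecified penalties also fails.

If the penalty is a sum over responses, Eq.(3) splits into $\varpi$ problems. Applying Theorem 1 to the largest one gives the lower threshold $2s_{\max}\log(d-s_{\max}+1)$.

**Remark.** Theorem 1(i) of Liu & Shen (2019) needs a further hypothesis. Apart from conditions that SCAD and MCP satisfy when $\mu>\zeta$, it assumes upper bounds on $\|X\|_F$ and $\|V^*\|_\infty$, and a lower bound proportional to $\lambda$ on the nonzero entries of the oracle. For any $n$, these hold with probability close to one if we multiply the Gaussian design by a small constant and take $V^*$ and $\lambda$ small. The constant can be absorbed into $V$, so Theorem 1 applies and contradicts the asserted equality with the oracle. The gap is in the derivation of their Eq.(14). It uses optimality of the oracle over all matrices, whereas the oracle is optimal only on the true support.

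The proof rests on two lemmas. The first shows that a relevant feature must be more correlated with the residual than almost all null features. Its proof duplicates a feature, as in the grouping effect of Zou & Hastie (2005). Because our penalty need not be symmetric, we compare different placements and then count.

**Lemma 1.** *Let $\mathscr P$ be proper and convex, and let $n\ge s+\varpi$. Fix $i$ and all $\phi(l)$ with $l\ne i$. Let $\phi(i)$ be uniform on a given set of $N'$ unoccupied positions. For almost every $(a,W)$ and every $t\ge0$, the residual $R$ of Eq.(3) satisfies*
$$\mathbb P\big(\mathcal E,\ \|\Pi_Ra_i\|\le t\ \big|\ a,W\big)\le\frac2{N'\,\bar\Phi(t)}.$$

*Proof.* The pair $(a,W)$ is independent of $\phi$ and determines $Z$. Given $(a,W,\phi)$, the null features are independent standard Gaussian vectors.

Almost surely, $g_R$ maps onto $\mathbb R^\varpi$ for the residual of every $V$ supported in $supp(V^*)$. Indeed, $r_k$ differs from the noise row $w_k$ by an element of the range of $A_k$. Since $n-s\ge\varpi$, the $r_k$ are linearly independent in the shared design and nonzero in the separate design. Fix such a pair $(a,W)$.

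Consider Eq.(3) restricted to matrices supported in $supp(V^*)$. This problem does not involve the null features. Call $\phi$ *viable* if it has a minimizer $V^\phi$ with finite penalty and support exactly $supp(V^*)$. Fix one, and let $R^\phi$ be its residual. The event $\mathcal E$ occurs exactly when $\phi$ is viable and $V^\phi$ satisfies Eq.(4).

For viable $\phi$, let $\mathcal K_\phi$ be the set of values of the null features for which $V^\phi$ satisfies Eq.(4). It is the preimage of $\partial\mathscr P(V^\phi)$ under an affine map, so it is closed and convex. Its projection $\mathcal K_{\phi,j}$ onto null feature $j$ is convex, and is invariant under translations by $\ker g_{R^\phi}$. For distinct viable placements, say that $\phi$ *blocks* $\phi'$ if $a_i$ is not an interior point of $\mathcal K_{\phi,\phi'(i)}$.

We claim that of any two viable placements, at least one blocks the other. Suppose that neither does. Write $j=\phi(i)$ and $j'=\phi'(i)$, and let $(V,R)$ and $(V',R')$ be the two restricted solutions with their residuals. For every sufficiently small $h$, there is a design $X$ for $\phi$ with $x_{j'}=a_i+h$ under which $V$ is optimal. There is also a design $X'$ for $\phi'$ with $x'_j=a_i$ under which $V'$ is optimal.

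On the nonzero columns of $V$, the two designs agree. On the nonzero columns of $V'$, they differ only by $h$ at position $j'$. Since $VX=Z-R$ and $V'X'=Z-R'$, Eq.(4) gives
$$\begin{aligned}\mathscr P(V')-\mathscr P(V)&\ge\langle R,R-R'\rangle+\langle V'_{j'},g_R(h)\rangle,\\ \mathscr P(V)-\mathscr P(V')&\ge\langle R',R'-R\rangle.\end{aligned}$$
Their sum is
$$0\ge\|R-R'\|_F^2+\langle V'_{j'},g_R(h)\rangle.\tag{6}$$
But $V'_{j'}\ne0$ and $g_R$ is onto, so some small $h$ makes the last term positive. This proves the claim.

Call a viable $\phi$ *weak* if $\|\Pi_{R^\phi}a_i\|\le t$. Suppose that a weak $\phi$ blocks $\phi'$. By separation, $\mathcal K_{\phi,\phi'(i)}$ is empty or lies in a half-space $\{x:\langle x,e\rangle\le\langle a_i,e\rangle\}$ with $\|e\|=1$. If it is nonempty, translation invariance forces $e\perp\ker g_{R^\phi}$, so $\langle a_i,e\rangle\le t$. Its Gaussian measure is therefore at most $\Phi(t)$. By independence of the null features, a weak placement that blocks $q$ others gives $\mathcal E$ conditional probability at most $\Phi(t)^q$.

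By the claim, among any $m$ weak placements there is one that blocks at least $(m-1)/2$ others. Order the weak placements by the number they block, smallest first. The $m$-th then blocks at least $(m-1)/2$. Hence the probability in the lemma is at most
$$\frac1{N'}\sum_{m\ge1}\Phi(t)^{(m-1)/2}=\frac1{N'(1-\sqrt{\Phi(t)})}\le\frac2{N'\bar\Phi(t)}.\qquad\square$$

The second lemma bounds the total correlation available to the features used only by a given set of responses.

**Lemma 2.** *Let $n\ge s+\varpi$, $T\subseteq[\varpi]$ and $I=\{i:J_i\subseteq T\}$. With probability at least $1-\varpi e^{-u^2/2}$, the residual of every $V$ supported in $supp(V^*)$ satisfies*
$$\sum_{i\in I}\|\Pi_Ra_i\|^2\le|T|(\sqrt n+\sqrt s+u)^2+\varpi(\sqrt{s+\varpi}+\sqrt s+u)^2.$$

*Proof.* In the separate design, put $e_k=r_k/\|r_k\|$. In the shared design, obtain the $e_k$ from the $r_k$ by Gram–Schmidt, taking the indices outside $T$ first. In both cases,
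$$\|\Pi_Ra_i\|^2=\sum_k\langle a_{ki},e_k\rangle^2.$$

Let $F_k$ be the span of the rows of $W$ and the vectors $a_{kl}$ with $l\notin I$. It has dimension at most $s+\varpi$. It is independent of the submatrix $A_{k,I}$ formed by the columns in $I$, and in the shared design it does not depend on $k$.

A response $k\notin T$ uses no feature in $I$. Thus $r_k\in F_k$ for all such $k$, and hence $e_k\in F_k$. It follows that $\sum_{i\in I}\langle a_{ki},e_k\rangle^2$ is at most $\|P_{F_k}A_{k,I}\|_{op}^2$ for $k\notin T$, where $P_{F_k}$ projects onto $F_k$. For $k\in T$ it is at most $\|A_{k,I}\|_{op}^2$. Apply the singular value bound to these $\varpi$ matrices, conditioning on $F_k$ when $k\notin T$. □

*Proof.* (of Theorem 1). Put $L=\log N$. By enlarging $C$, we may assume that $N$ is large. Let $T$ attain the maximum in Eq.(2), so that $|I|=\rho|T|\ge\rho$. Apply Lemma 2 with $u=\delta\sqrt L$ and divide by $|I|$. Since $1\le s\le\varpi\rho$, we obtain
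$$\frac1{|I|}\sum_{i\in I}\|\Pi_Ra_i\|^2\le\Big(\sqrt{2(1-\epsilon)L}+\sqrt\varpi(1+u)\Big)^2+\varpi^2\big(\sqrt{1+\varpi}+1+u\big)^2.$$
The right side is at most $2(1-\epsilon/2)L$ if $\delta=\delta(\epsilon,\varpi)$ is small and $N$ is large.

Set $t^2=2(1-\epsilon/4)L$. On the intersection of $\mathcal E$ with the event of Lemma 2, the fraction of $i\in I$ with $\|\Pi_Ra_i\|>t$ is at most
$$\frac{1-\epsilon/2}{1-\epsilon/4}\le1-\frac\epsilon4.$$
So at least a fraction $\epsilon/4$ have $\|\Pi_Ra_i\|\le t$. Given the other positions, $\phi(i)$ is uniform on $N$ values. Lemma 1 and Markov's inequality now give
$$\mathbb P(\mathcal E)\le\varpi N^{-\delta^2/2}+\frac8{\epsilon N\bar\Phi(t)}.$$
Finally, $N\bar\Phi(t)$ is at least a constant times $N^{\epsilon/4}/\sqrt L$. □

Lemma 1 also gives a necessary condition for the oracle property itself. The oracle $\hat V_O$ of Liu & Shen minimizes $\|Z-VX\|_F^2+\frac\mu2\|V\|_F^2$ over matrices supported in $supp(V^*)$.

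**Corollary 1.** *Let $\varpi=1$, $n>s$ and $\mu>0$. Let $\hat b\in\mathbb R^s$ list the entries of $\hat V_O$ on the support, and put $t=\|A_1\|_{op}\min_i|\hat b_i|/\|\hat b\|_2$. For every convex penalty, almost surely,*
$$\mathbb P\big(\hat V_O\text{ minimizes Eq.(3)}\ \big|\ a,W\big)\le\frac2{N\bar\Phi(t)}.$$

*Proof.* The vector $\hat b$ and its residual $r$ depend only on $(a,W)$, and almost surely no entry of $\hat b$ is zero. The normal equations are $A_1^Tr=\frac\mu2\hat b$. Therefore $|\langle a_i,r\rangle|/\|r\|\le\|A_1\|_{op}|\hat b_i|/\|\hat b\|_2$. Apply Lemma 1 to the index of the smallest entry. □

**Remark.** The smallest entry of the oracle must thus be at least about $\sqrt{2\log N}/(\sqrt n+\sqrt s)$ times the norm of the whole oracle. A lower bound on the entries alone cannot suffice. Pilanci et al. (2015) give a related exactness condition for one particular relaxation.

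We next show that the constant $2\rho$ is attained.

**Theorem 2.** *Fix $\varpi$, $\kappa\ge1$ and $\epsilon>0$, and let $d\to\infty$. Assume that:*

*(i) $\log s=o(\log d)$ and $n\ge(1+\epsilon)\,2\rho\log d$;*

*(ii) the nonzero entries of $B$ have magnitudes in $[v,\kappa v]$, where $\sigma\sqrt{\log d/n}=o(v)$;*

*(iii) in the shared design only, $s\to\infty$ and these entries have independent uniform signs, independent of $(\phi,X,W)$.*

*Then there are $\lambda,\eta,D$, depending on neither the data, the signs nor the placement, such that with probability tending to one Eq.(5) has a unique minimizer, with the same support and signs as $V^*$.*

The weights come from a matrix scaling argument of a classical kind (Rothblum & Schneider, 1989). The link between maximum density and balanced loads goes back to Hakimi (1965).

**Lemma 3.** *Suppose that the nonzero magnitudes in $B$ lie in $[v,\kappa v]$. For every $\eta>0$ there are weights with $(\varpi\kappa^2)^{-\varpi/(2\eta)}\le D_k\le1$ and $\max_k\ell_k\le(1+\eta)\rho$.*

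*Proof.* For $y\in[0,\infty)^\varpi$, define
$$f(y)=\sum_i\log\Big(\sum_kB_{ki}^2e^{-y_k}\Big)+(1+\eta)\rho\|y\|_1.$$
By Eq.(2),
$$\sum_i\min_{k\in J_i}y_k=\int_0^\infty\big|\{i:J_i\subseteq\{k:y_k>t\}\}\big|\,dt\le\rho\|y\|_1.$$
Hence $f(y)-f(0)\ge\eta\rho\|y\|_1-s\log(\varpi\kappa^2)$. So $f$ has a minimizer, and $s\le\varpi\rho$ shows that it satisfies $\|y\|_1\le\varpi\log(\varpi\kappa^2)/\eta$. Put $D_k=e^{-y_k/2}$. At the minimizer, $0\le\partial_kf=(1+\eta)\rho-\ell_k$. □

*Proof.* (of Theorem 2). We use the primal-dual witness method (Wainwright, 2009; Obozinski et al., 2011), together with a leave-one-feature-out comparison (El Karoui et al., 2013).

Put $L=\log d$. Choose $\eta\in(0,1]$ with $(1+3\varpi\eta)^2<1+\epsilon$, and take $D$ from Lemma 3. Choose $\lambda$ with $\sigma\sqrt{L/n}=o(\lambda)$ and $\lambda=o(v)$. By symmetry we may assume that $\phi(i)=i$. All estimates below hold with probability tending to one, uniformly in $i$ and $k$.

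Since $s/n\le\varpi/(2L)$, the matrices $H_k=A_k^TA_k/n$ satisfy $\|H_k-I_s\|_{op}=o(1)$. Also $\|W\|_F=O(\sigma\sqrt n)=o(n\lambda/\sqrt L)$. In particular, Eq.(5) restricted to $supp(V^*)$ is $\frac12$-strongly convex. Let $\tilde V$ be its minimizer and $R$ its residual. We check the signs of $\tilde V$, and then the optimality conditions off the support.

*The true entries.* Let $V^{(i)}$ solve the restricted problem with column $i$ fixed at $b_i$. Its residual $R^{(i)}$ does not depend on $a_i$. At each free entry $(k,l)$, optimality gives $|\langle a_{kl},r_k^{(i)}\rangle|\le2n\lambda$. The component of $r_k^{(i)}$ orthogonal to these vectors $a_{kl}$ equals that of $w_k$. Therefore
$$\|r_k^{(i)}\|\le\|w_k\|+3\lambda\sqrt{ns}=O(n\lambda/\sqrt L).$$
Given $R^{(i)}$, the variable $\langle a_{ki},r_k^{(i)}\rangle$ is centered Gaussian with standard deviation $\|r_k^{(i)}\|$. There are $s\varpi$ such variables and $\log(s\varpi)=o(L)$. A union bound gives
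$$|\langle a_{ki},r_k^{(i)}\rangle|=o(n\lambda).\tag{7}$$
Thus the restricted objective has a subgradient at $V^{(i)}$ that vanishes outside column $i$ and has norm $O(\lambda)$. Strong convexity yields
$$\|\tilde V-V^{(i)}\|_F=O(\lambda).\tag{8}$$
In particular, $\|\tilde V_i-b_i\|=o(v)$, so $\tilde V$ has the same support and signs as $V^*$.

*The zero entries of relevant features.* For $i\le s$ and $k\notin J_i$, Eq.(7) and Eq.(8) give
$$\frac{\langle a_{ki},r_k\rangle}n=\frac{\langle a_{ki},r_k^{(i)}\rangle}n-\sum_{l\ne i}(H_k)_{il}(\tilde V-V^{(i)})_{kl}=o(\lambda).\tag{9}$$
The weights are bounded below, so this is strictly smaller than $\eta\lambda D_k$ in absolute value.

*The null features.* Put $Q=D^{-1}R/(n\lambda)$, with rows $q_k^T$. For $k\in J_i$, optimality of $\tilde V$ gives
$$\langle a_{ki},q_k\rangle=\frac{D_k\tilde V_{ki}}{\|D\tilde V_i\|_2}+\eta\,\mathrm{sgn}(\tilde V_{ki}).$$
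With Eq.(8) and Eq.(9), this shows that $\langle a_{ki},q_k\rangle=U_{ki}+E_{ki}$ for all $k$ and all $i\le s$, where $|E_{ki}|\le2\eta$. Hence $\|E\|_F\le2\eta\sqrt{s\varpi}\le2\varpi\eta\sqrt\rho$. Moreover,
$$q_k=A_k(A_k^TA_k)^{-1}(U+E)_{k\cdot}^T+q_k^\perp,\qquad\|q_k^\perp\|\le\frac{\|w_k\|}{n\lambda D_k}=o(L^{-1/2}).\tag{10}$$

The diagonal entries of $UU^T$ are the loads, which are at most $(1+\eta)\rho$. In the shared design, its off-diagonal entries have mean zero and variance at most $s$, by (iii). Since $\rho\ge s/\varpi\to\infty$, in that design we also have $\|U\|_{op}\le(1+\eta)\sqrt\rho$.

The null features are independent of $Q$. Given $Q$, each $g_Q(x_j)$ with $j>s$ is a centered Gaussian vector. Its covariance $\Sigma$ is $QQ^T$ in the shared design and the diagonal part of $QQ^T$ in the separate design. In either case, Eq.(10) gives
$$\|\Sigma\|_{op}^{1/2}\le(1+3\varpi\eta+o(1))\sqrt{\rho/n}+o(L^{-1/2}).$$
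The largest norm among $d$ standard Gaussian vectors in $\mathbb R^\varpi$ is at most $(1+o(1))\sqrt{2L}$. Consequently,
$$\max_{j>s}\|g_Q(x_j)\|_2\le\frac{1+3\varpi\eta}{\sqrt{1+\epsilon}}+o(1)<1.\tag{11}$$

Eq.(9) and Eq.(11) verify the remaining optimality conditions, so $\tilde V$ minimizes Eq.(5). Any other minimizer has the same residual. A nonzero entry $(k,j)$ in it would force $|\langle x_{kj},q_k\rangle|\ge\eta$, and a nonzero column $j$ would force $\|g_Q(x_j)\|_2\ge1$. By Eq.(9) and Eq.(11), it is therefore supported in $supp(V^*)$, and so it equals $\tilde V$. □

**Remark.** Under the assumptions of Theorem 2, $\log N\sim\log d$. In the range $n\ge s+\varpi$, the two theorems therefore identify $2\rho\log d$ as the sharp threshold for the class of all convex penalties.

The last theorem shows that Theorem 2 needs some restriction on $s$. When supports are large, it is costly to decide which features of one response are also used by another.

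**Theorem 3.** *Consider the separate design with $\varpi=2$. Let each response use $m$ features, exactly $\alpha m$ of which are common, and let all nonzero entries of $B$ be equal. Put $M=(1-\alpha)m+1$ and $N=d-s+1$. For each $\epsilon\in(0,1)$ there are $C,c>0$, depending only on $\epsilon$, such that if*
$$m<n\le(1-\epsilon)\,2m\big[(1-\alpha)\log N+\alpha\log M\big],$$
*then every convex penalty has $\mathbb P(\mathcal E)\le C\min(M,N)^{-c}$.*

*Proof.* We may assume that $\min(M,N)$ is large. Condition on the support set, the design and the noise of the second response. Minimizing Eq.(3) over the second row of $V$ leaves a single-response problem. Its penalty is convex and does not depend on the design or noise of the first response. If this penalty takes the value $-\infty$, then Eq.(3) has no minimizer. Otherwise it is proper, and $\mathcal E$ implies support recovery in the reduced problem.

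Fix the positions of all but one of the $m$ features of the first response. The remaining feature $i$ is uniform on $N_i$ positions, where $N_i=M$ if it is common and $N_i=N$ otherwise. So Lemma 1 applies to the reduced problem with $N'=N_i$.

Put $\Lambda=\sum_i\log N_i$, so that $n\le2(1-\epsilon)\Lambda$. With probability at least $1-e^{-m/2}$, every nonzero $r$ satisfies
$$\sum_i\frac{\langle a_{1i},r\rangle^2}{\|r\|^2}\le(\sqrt n+2\sqrt m)^2\le2(1-\epsilon/2)\Lambda.$$
Here and in $\Lambda$, the sum runs over the $m$ features of the first response.

Set $t_i^2=2(1-\epsilon/4)\log N_i$, and give feature $i$ the weight $\log N_i$. On the intersection of this event with $\mathcal E$, the features with $|\langle a_{1i},r_1\rangle|\le t_i\|r_1\|$ have total weight at least $\epsilon\Lambda/4$. Lemma 1 and Markov's inequality give
$$\mathbb P(\mathcal E)\le e^{-m/2}+\max_i\frac8{\epsilon N_i\bar\Phi(t_i)}.$$
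Since $m\ge M-1$, the result follows as in Theorem 1. □

**Remark.** Fix $\alpha\in(0,1)$, and let $m=d^{\theta+o(1)}\le d/4$ with $\theta>0$. The lower threshold in Theorem 3 is then asymptotic to $2(1-\alpha+\alpha\theta)m\log d$. It exceeds $2\rho\log d=(2-\alpha)m\log d$ when $\theta>1/2$. At $\theta=1$ it equals $2m\log d$, which two separate Lasso fits attain for strong signals (Wainwright, 2009). In that regime, no convex penalty gains at leading order from a partial overlap.

## 5. Optimization Algorithm

Substituting $\Theta=DV$ turns Eq.(5) into a quadratic loss with the ordinary sparse group Lasso penalty. It can be solved by the accelerated proximal gradient method (Beck & Teboulle, 2009). For step size $1/\tau$, the proximal map acts on each column in two steps (Simon et al., 2013). First soft-threshold the entries at $\eta\lambda/\tau$. Then multiply the resulting vector $z$ by $\big(1-\lambda/(\tau\|z\|_2)\big)_+$. This takes $\mathcal O(\varpi d)$ operations, the same order as entrywise soft-thresholding.

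## 6. Examples

Table 1 evaluates Eq.(2) for several patterns with $s_{\max}=m$. For each of them, a convex penalty that is a sum over responses has threshold at least $2m\log d$.

*Table 1. Optimal thresholds over all convex penalties, under the assumptions of Theorem 2.*

| Support pattern | Threshold divided by $\log d$ |
|---|---|
| Disjoint supports of size $m$ | $2m$ |
| Identical supports of size $m$ | $2m/\varpi$ |
| Two supports of size $m$ with overlap $\alpha m$ | $(2-\alpha)m$ |
| Supports of size $m$, each relevant feature used by $q$ responses | $2m/q$ |
| Nested supports of sizes $m/\varpi,2m/\varpi,\dots,m$ | $2m/\varpi$ |

The first three constants agree with those found for the Lasso, for the group Lasso in its best case, and for the dirty model. Theorem 1 shows that no convex penalty lowers them.

For the fourth row, counting incidences gives $q\,|\{i:J_i\subseteq T\}|\le m|T|$, with equality at $T=[\varpi]$. In the last row, a set $T$ contains at most $|T|$ of the $\varpi$ distinct sets $J_i$, and each occurs $m/\varpi$ times. Nested supports thus give the full factor $\varpi$, although only a fraction $1/\varpi$ of the relevant features is common to all responses.

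## 7. Conclusion

Under standard Gaussian design, with a fixed number of responses and $n\ge s+\varpi$, no data-independent convex penalty recovers a randomly placed support below $2\rho\log(d-s+1)$ samples, to leading order. A weighted sparse group Lasso attains this threshold under the sparsity, magnitude and sign conditions of Theorem 2. The lower bound does not cover nonconvex total penalties, penalties built from the data, or thresholding after the fit. The exact threshold for partially overlapping supports of size $d^\theta$, with $0<\theta<1$, remains open.
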